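# The exact error law of modularity-aided graph coarsening in degree-corrected block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributed graph clustering partitions a network using both its edges and its node features. Bhatia et al. (2024) proposed the MAGC loss for this task. They stated that, in a degree-corrected stochastic block model with $p$ nodes and average degree $\lambda$, it is weakly consistent if $\lambda\to\infty$ and strongly consistent if $\lambda/\log p\to\infty$. We replace these sufficient conditions by the asymptotic law of the number of misclassified nodes. A condition on the weights of the loss is needed, and we give one that is necessary apart from borderline cases. Under it, an explicit quantity $\nu_p$ governs the error. Strong consistency holds if and only if $\nu_p\to0$. With informative features, the error count is $(1+o_P(1))\nu_p$ when $\nu_p\to\infty$ and is asymptotically Poisson in the critical window. The law extends to every weakly consistent local minimizer of any smooth criterion with positive margins. In the symmetric model, explicit weights make MAGC optimal among all estimators, including the leading constant, on both homophilic and heterophilic graphs.

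## 1 Introduction

Many graph clustering methods optimize a criterion that is not a likelihood. The MAGC loss of Bhatia et al. (2024) is an example. It combines the smoothness of features on a coarsened graph, a reconstruction error, modularity and a log-determinant. Their Theorem 2 asserts its consistency under the degree-corrected stochastic block model (DC-SBM).

That theorem gives no error rate and says nothing about exact recovery at degrees of order $\log p$. Its proof treats the features as constants and linearizes the log-determinant. The statement also needs a further hypothesis: Section 3.3 gives weights for which the loss prefers a coin toss to the true labels.

In this paper we analyze the loss with random features, optimized cluster embeddings and the exact log-determinant, and we determine how many errors it makes.

**Key Contributions.**

- We find the error law of MAGC at every diverging degree, including a necessary and sufficient condition for strong consistency (Theorem 2). Class proportions and positive block matrices are general, and degree parameters may be continuous.
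- We prove the same law for general smooth criteria and their local minimizers (Theorem 1). This sharpens the general consistency theorems of Bickel and Chen (2009) and Zhao et al. (2012).
- We identify weights that make MAGC consistent (Theorem 3). In particular, the log-determinant recovers heterophilic communities.
- We give optimal weights in the symmetric model. In the homophilic case, optimality extends to rounded Karush–Kuhn–Tucker (KKT) points of the relaxed problem addressed by the Q-MAGC algorithm (Theorem 4).

**Notations.** The graph has adjacency matrix $A$, edge set $E$, degree vector $d$, Laplacian $\Theta=\operatorname{diag}(d)-A$ and modularity matrix $B=A-dd^T/(2|E|)$. The feature matrix $X\in\mathbb R^{p\times n}$ has rows $x_i$. There are $k$ clusters, $J=\mathbf 1\mathbf 1^T/k$, and $\mathbf e_a$ is a standard basis vector. Positive constants $c,K$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $p$ and may change between lines. "Whp" means with probability tending to one.

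## 2 Related Works

**Consistency of Clustering Criteria.** MAGC adds modularity to the featured coarsening objective of Kumar et al. (2023). Its analysis rests on Bickel and Chen (2009) and Zhao et al. (2012), corrected in Bickel et al. (2015), which require $\lambda/\log p\to\infty$ for exact recovery. Arts (2026) gives a sufficient condition at logarithmic degree for the profile likelihood in a Poisson DC-SBM and conjectures a converse. We know of no earlier error law for MAGC or for general criteria.

**Thresholds and Optimal Rates.** Abbe et al. (2016) and Abbe and Sandon (2015) found the exact recovery threshold of the block model. Mossel et al. (2016) gave a necessary and sufficient condition for the planted bisection. Gao et al. (2018) found the minimax error exponent in DC-SBMs. Thresholds or exponents with attributes appear in Abbe et al. (2022), Braun et al. (2022), Dreveton et al. (2023) and Asadi et al. (2026).

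Without attributes or degree correction, Liu et al. (2026) obtain the optimal exponent for variational EM. Zhou and Li (2020) and Zhou (2026) reach the oracle risk up to a constant factor. These results concern procedures that approximate a likelihood ratio test. A general criterion performs a different test, which we identify.

**Techniques.** Reduction to a one-node test with all other labels revealed is standard in the works above. We evaluate that test by the tilting method of Bahadur and Ranga Rao (1960). We control groups of errors by counting connected sets, in the manner of Alon and Kahale (1997). Tuning a criterion to imitate a likelihood follows Newman (2016).

## 3 Background

### 3.1 The Attributed DC-SBM

Fix $k\ge2$ and $n\geq1$. The latent pairs $(y_i,t_i)$ are independent copies of $(y,t)$. Each label $y=a\in[k]$ has positive probability, $t$ lies in a compact subset of $(0,\infty)$, and $\mathbb Et=1$. Put $\tilde\pi_a=\mathbb E[t\,1\{y=a\}]$. Let $P$ be symmetric with positive entries and $\tilde\pi^TP\tilde\pi=1$. Given the latent pairs, draw independently

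$$A_{ij}\sim\operatorname{Bern}(\rho t_it_jP_{y_iy_j})\quad(i<j),\qquad x_i=\sqrt\lambda\,\mu_{y_i}+\xi_i,\quad \xi_i\sim\mathcal N(0,I_n).$$

Only $\lambda=p\rho$ varies with $p$, and **we assume $\lambda\to\infty$ throughout**. The factor $\sqrt\lambda$ puts features and edges on the same information scale. We also write $y$ for the vector of true labels.

The error count of a labeling $z\in[k]^p$ is $N(z)=\min_\sigma\#\{i:\sigma(z_i)\ne y_i\}$, where $\sigma$ ranges over permutations. Weak consistency means $N=o_P(p)$. Strong consistency means $N=0$ whp.

### 3.2 The MAGC Loss

The loss is

$$\mathcal L(C,X_C)=\operatorname{tr}(X_C^TC^T\Theta CX_C)+\frac\alpha2\|X-CX_C\|_F^2-\frac{\beta}{2|E|}\operatorname{tr}(C^TBC)-\gamma\log\det(C^T\Theta C+J).$$

For a labeling $z$, let $C$ be its one-hot matrix and put $\mathcal L(z)=\min_{X_C}\mathcal L(C,X_C)\in(-\infty,\infty]$. The four terms vary on the same scale when

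$$\alpha=\alpha_0\lambda,\qquad\beta=\beta_0p\lambda^2,\qquad\gamma=\gamma_0p\lambda^2,\tag{1}$$

with fixed $\alpha_0,\beta_0,\gamma_0>0$. We adopt this scaling and define

$$T(z)=(W,h,S)=\Big(\frac{C^TAC}{p\lambda},\frac{C^T\mathbf 1}{p},\frac{C^TX}{p\sqrt\lambda}\Big).$$

Put $\Theta_W=\operatorname{diag}(W\mathbf 1)-W$ and substitute $X_C=\sqrt\lambda M$. Up to a term independent of $z$, we get $\mathcal L(z)=p\lambda^2\Phi(T(z))$, where

$$\Phi=\min_M\Big\{\operatorname{tr}(M^T\Theta_WM)+\frac{\alpha_0}2\sum_a\big(h_a\|M_a\|^2-2\langle M_a,S_a\rangle\big)\Big\}-\beta_0Q-\gamma_0\log\det(\Theta_W+J)\tag{2}$$

and $Q=\operatorname{tr}W/(\mathbf 1^TW\mathbf 1)-\|W\mathbf 1\|^2/(\mathbf 1^TW\mathbf 1)^2$. Unattributed graphs ($X=0$) are covered by taking $\mu=0$ and deleting the first term of (2).

### 3.3 Motivation and Problem Formulation

A *population labeling* is a random label $z$ jointly distributed with $(y,t)$. Put $R_{la}=\mathbb E[t\,1\{z=l,y=a\}]$ and

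$$\bar T(z)=\big(RPR^T,\ (\Pr[z=l])_l,\ (\mathbb E[\mu_y1\{z=l\}])_l\big),\qquad\bar\Phi(z)=\Phi(\bar T(z)).$$

Write $T^*=(W^*,h^*,S^*)=\bar T(y)$, $w=W^*\mathbf 1$ and $\operatorname{err}(z)=\min_\sigma\Pr[\sigma(z)\neq y]$. The *growth condition* asks that, for some $c>0$,

$$\bar\Phi(z)-\bar\Phi(y)\ge c\operatorname{err}(z)\quad\text{for every population labeling }z.\tag{3}$$

It combines the uniqueness and derivative conditions of Zhao et al. (2012).

Some such condition is needed. Take $X=0$, $t\equiv1$, two equally likely classes, $P_{11}=P_{22}>P_{12}$, and any $\beta=\gamma>0$. Only the ratio $\beta/\gamma$ matters here. A population labeling with equal cluster volumes has

$$\bar\Phi=\beta_0(2W_{12}-\log W_{12})+\text{const},$$

which decreases in $W_{12}$ on $(0,1/2)$. The truth has $W_{12}<1/4$, while a coin toss has $W_{12}=1/4$. By Theorem 2(b) below, the minimizer is not weakly consistent. Thus Theorem 2 of Bhatia et al. does not hold for all weights.

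## 4 Proposed Method

**Update rule.** Besides global minimizers, we analyze the following descent.

> **Algorithm 1.** Start from a labeling $z^0$. While relabeling a single node lowers $\mathcal L(z)$ by more than $1$, make such a move.

Call a criterion $\Phi(W,h,S)$ *smooth* if it is invariant under permuting clusters and is $C^2$ near $T^*$. Call a labeling *stable* if no single move lowers $p\lambda^2\Phi(T(z))$ by more than $1$. The criterion (2) is smooth. Its minimizers and the output of Algorithm 1 are stable.

**Node scores.** Let $(\Gamma,f,F)$ be the gradient of a smooth criterion at $T^*$, with $\Gamma$ symmetric. For neighbor counts $D\in\mathbb R^k$ and features $x$, the score of label $b$ is

$$\ell_b(D,x)=2(\Gamma D)_b+\lambda f_b+\sqrt\lambda\langle F_b,x\rangle.$$

For MAGC, differentiating (2) gives, up to terms independent of $b$,

$$\ell_b(D,x)=\sum_lD_l\Big[\|m_b-m_l\|^2-\gamma_0r_{bl}-2\beta_0(1\{b=l\}-w_b)\Big]+\frac{\alpha_0}2\|x-\sqrt\lambda\,m_b\|^2.\tag{4}$$

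Here the embeddings $m_b$ are the rows of $(\operatorname{diag}h^*+2\Theta_{W^*}/\alpha_0)^{-1}S^*$, and $F_b=-\alpha_0m_b$. The numbers $r_{bl}=(\mathbf e_b-\mathbf e_l)^T(\Theta_{W^*}+J)^{-1}(\mathbf e_b-\mathbf e_l)$ are effective resistances in the coarsened graph.

For $(a,t)$ in the latent support and $b\ne a$, let $u=2(\Gamma_b-\Gamma_a)$ and

$$\psi_{ab,t}(\theta)=t\sum_lP_{al}\tilde\pi_l(e^{-\theta u_l}-1)-\theta\big(f_b-f_a+\langle F_b-F_a,\mu_a\rangle\big)+\frac{\theta^2}2\|F_b-F_a\|^2.$$

The criterion has *positive margins* if $\psi'_{ab,t}(0)<0$ for all such $a,b,t$. This says that the true label has the smallest mean score.

Under positive margins, $(u,F_b-F_a)\ne0$, since otherwise both $f_b>f_a$ and $f_a>f_b$. Hence $\psi_{ab,t}$ is strictly convex. It also tends to infinity with $\theta$. This is clear unless $F_b=F_a$ and $u\ge0$, and in that case the margin from $b$ to $a$ forces $f_b<f_a$. So there is a unique minimizer $\theta_{ab}(t)>0$, continuous in $t$. At this minimizer, set $I_{ab}(t)=-\psi_{ab,t}>0$ and $v_{ab}(t)=\psi''_{ab,t}$.

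Let $\mathcal B_a=[k]\setminus\{a\}$, with one exception. If several half-spaces $\{(D,x):\ell_b\le\ell_a\}$ have the same outward normal direction, keep only one label among them, with the largest half-space. Define

$$q(a,t)=\sum_{b\in\mathcal B_a}\frac{e^{-\lambda I_{ab}(t)}}{\theta_{ab}(t)\sqrt{2\pi\lambda v_{ab}(t)}},\qquad \nu_p=p\,\mathbb E\,q(y,t).\tag{5}$$

If $I_*$ is the least $I_{ab}(t)$ occurring here, then $\nu_p=pe^{-\lambda(I_*+o(1))}$.

**Consistency Analysis on DC-SBMs.**

**Definition 1.** A weakly consistent estimator with error count $N$ *obeys the error law* if:

1. It is strongly consistent if and only if $\nu_p\to0$.
2. If $\nu_p\to\infty$, then $c\nu_p\le N\le K\nu_p$ whp.
3. If $F_1,\dots,F_k$ are distinct, then $N/\nu_p\to1$ in probability when $\nu_p\to\infty$, and $N\Rightarrow\operatorname{Poisson}(\nu)$ when $\nu_p\to\nu\in(0,\infty)$.

**Theorem 1.** *For any smooth criterion with positive margins, every weakly consistent stable labeling obeys the error law.*

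The proof is in Appendices B and C. Newman–Girvan modularity and the Poisson profile likelihoods are examples of smooth criteria. Our main result concerns MAGC.

**Theorem 2.** *Consider the MAGC loss with weights (1).*

*(a) If (3) holds, the margins are positive and every minimizer of $\mathcal L(z)$ obeys the error law. So does the output of Algorithm 1 from any weakly consistent start. The algorithm makes $o_P(p\lambda^2)$ moves.*

*(b) If $y$ does not minimize $\bar\Phi$, then whp every minimizer of $\mathcal L(z)$ has $N\ge cp$.*

When $t$ takes finitely many values, as in Bhatia et al., $\nu_p\asymp p\lambda^{-1/2}e^{-\lambda I_*}$. Under (3), strong consistency then holds **if and only if**

$$\lambda I_*+\tfrac12\log\lambda-\log p\to\infty.$$

The proof uses the following lemma, proved in Appendix A.

**Lemma 1.** *There are events of probability tending to one with this property. Along any sequence of samples from these events, and for any labelings $z^{(p)}$, the empirical law of $(z_i^{(p)},y_i,t_i)$ has a convergent subsequence. Any limit defines a population labeling $z$, and along that subsequence*

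$$N(z^{(p)})/p\to\operatorname{err}(z),\qquad\Phi(T(z^{(p)}))\to\bar\Phi(z)\in(-\infty,\infty].$$

*Proof of Theorem 2.* For (a) we check the two hypotheses of Theorem 1.

First, weak consistency. By Lemma 1 and (3), $\min_z\Phi(T(z))\ge\Phi(T^*)-o_P(1)$. Moreover, for each $\varepsilon>0$, whp every labeling with $N\ge\varepsilon p$ has value at least $\Phi(T^*)+c\varepsilon/2$. Weakly consistent labelings have value $\Phi(T^*)+o_P(1)$. Hence any labeling whose loss is at most that of $y$ or $z^0$ is weakly consistent. The total decrease in Algorithm 1 is $o_P(p\lambda^2)$, which bounds the number of moves.

Second, the margins. Fix a support point $(a,t_0)$ and $b\neq a$. On the event $\{y=a,\ |t-t_0|\le\eta\}$, change the label to $b$ with probability $\varepsilon$. Differentiating (3) at $\varepsilon=0$ shows that the conditional mean of $-\psi'_{ab,t}(0)$ on this event is at least $c$. Let $\eta\to0$.

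For (b), take $z$ with $\bar\Phi(z)<\bar\Phi(y)$, and sample each $z_i$ from its conditional law given $(y_i,t_i)$. By Lemma 1, the value of this labeling tends to $\bar\Phi(z)$. By Lemma 1 and continuity at $T^*$, whp it beats every labeling with $N\le cp$, if $c$ is small. ∎

**Choice of weights.** Put $\mathcal E=W^*-ww^T$.

**Theorem 3.** *Condition (3) holds in each of the following cases, with the other two weights fixed arbitrarily.*

1. *The means $\mu_a$ are distinct and $\alpha_0$ is large enough.*
2. *$\mathcal E_{ab}<0$ for all $a\ne b$, and $\beta_0$ is large enough.*
3. *The $\tilde\pi_a$ are equal, $P$ has diagonal entries $P_{\rm in}$ and off-diagonal entries $P_{\rm out}>P_{\rm in}$, and $\gamma_0$ is large enough.*

*For fixed $\alpha_0$, the set $\Omega$ of pairs $(\beta_0,\gamma_0)$ at which $y$ minimizes $\bar\Phi$ is convex. If (3) holds at one pair, it holds throughout the interior of $\Omega$.*

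The proof is in Appendix A. Case 2 is the assortativity condition of Zhao et al. (2012). Once one pair satisfies (3), Theorem 2 decides consistency for every pair off the boundary of a convex planar set.

**Complexity Analysis.** Algorithm 1 makes polynomially many moves, each computable in polynomial time. If the means are distinct, any constant-factor $k$-means solution on $X$ is a weakly consistent start (Appendix A).

## 5 Optimal Weights and Integration with Q-MAGC

In the *symmetric model*, $y$ is uniform and independent of $t$, and $P$ has diagonal entries $P_{\rm in}$ and off-diagonal entries $P_{\rm out}\ne P_{\rm in}$. The means sum to zero and have pairwise distance $\Delta>0$. Put $L=\log(P_{\rm in}/P_{\rm out})$ and $\kappa=\alpha_0/(\alpha_0+2P_{\rm out})$. We tune the weights by

$$2\beta_0-\frac{2k\gamma_0}{P_{\rm out}}=\alpha_0\kappa L-\kappa^2\Delta^2.\tag{6}$$

As shown in Appendix D, (5) then becomes

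$$\nu_p=(k-1)p\;\mathbb E\left[\frac{2\exp\{-\lambda[\frac tk(\sqrt{P_{\rm in}}-\sqrt{P_{\rm out}})^2+\frac{\Delta^2}8]\}}{\sqrt{2\pi\lambda\,[\frac{2t}k\sqrt{P_{\rm in}P_{\rm out}}\,L^2+\Delta^2]}}\right].\tag{7}$$

Q-MAGC addresses the relaxed problem of minimizing $\mathcal L(C,X_C)$ subject to $C\ge0$ and $\|C_i\|_2\le1$ for every row.

**Theorem 4.** *In the symmetric model, let $\nu_p$ be given by (7).*

*(a) Fix $\gamma_0>0$ if $L>0$, or $\beta_0>0$ if $L<0$, and determine the other weight by (6). For all large $\alpha_0$, condition (3) holds, and the estimators of Theorem 2(a) satisfy all three conclusions of the error law.*

*(b) Let $L>0$, let $\gamma\geq0$ be constant, and determine $\beta_0$ by (6) with $\gamma_0=0$ and $\alpha_0$ large. Let $(C,X_C)$ be any KKT point of the relaxed problem whose loss is at most that of a weakly consistent labeling. Then $\hat z_i\in\arg\max_bC_{ib}$ satisfies the same conclusions.*

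*(c) No estimator does better, even knowing the parameters and all $t_i$. If $\nu_p\to\infty$, its error count is at least $(1-o_P(1))\nu_p$. If $\nu_p\to\nu\in(0,\infty)$, then $\limsup\Pr[N\le j]\le\Pr[\operatorname{Poisson}(\nu)\le j]$ for every $j$.*

Part (b) applies to any KKT point reached by a monotone method from a consistent start, with no refinement step. Part (c) is the usual revealed-label benchmark, worked out to the precision needed here. The proof is in Appendix D.

## 6 Discussion

**Performance.** Formula (4) shows what each term does. Modularity and smoothness penalize edges between clusters, while the log-determinant rewards them in proportion to effective resistance. This opposition causes the failure in Section 3.3. It also makes optimal heterophilic recovery possible.

**Limitations.** We fix $k$ and $n$, assume Gaussian features, and use the scaling (1). Weights on the boundary of $\Omega$ are not decided. The optimal weights depend on the model parameters. Our result for soft assignments covers the symmetric homophilic model only, and we make no claim about training the neural variants of MAGC.

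## References

- Abbe, Bandeira, Hall (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*.
- Abbe, Fan, Wang (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.*
- Abbe, Sandon (2015). Community detection in general stochastic block models. *FOCS*.
- Alon, Kahale (1997). A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*
- Arts (2026). A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.
- Asadi, Davoodi, Javadi, Parvaresh (2026). Exact recovery in the data block model. arXiv:2602.05852.
- Bahadur, Ranga Rao (1960). On deviations of the sample mean. *Ann. Math. Statist.*
- Bhatia, Makhija, Kumar, Kumar (2024). Modularity aided consistent attributed graph clustering via coarsening. arXiv:2407.07128.
- Bickel, Chen (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*.
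- Bickel, Chen, Zhao, Levina, Zhu (2015). Correction to the proof of consistency of community detection. *Ann. Statist.*
- Braun, Tyagi, Biernacki (2022). An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. *ICML*.
- Dreveton, Fernandes, Figueiredo (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*.
- Gao, Ma, Zhang, Zhou (2018). Community detection in degree-corrected block models. *Ann. Statist.*
- Kumar, Sharma, Kumar (2023). A unified framework for optimization-based graph coarsening. *JMLR*.
- Liu, Wang, Yue (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
- Mossel, Neeman, Sly (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.*
- Newman (2016). Community detection in networks: modularity optimization and maximum likelihood are equivalent. arXiv:1606.02319.
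- Zhao, Levina, Zhu (2012). Consistency of community detection in networks under degree-corrected stochastic block models. *Ann. Statist.*
- Zhou (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
- Zhou, Li (2020). Rate optimal Chernoff bound and application to community detection in the stochastic block models. *Electron. J. Stat.*

# Appendix

## A The Population Loss

### A.1 Proof of Lemma 1

Whp, $\sum_i\|\xi_i\|^2\le2np$, the empirical law of $(y_i,t_i)$ is within a deterministic $o(1)$ of its limit in a metric for weak convergence, and

$$\sup_{g,g'\in[0,1]^p}\Big|\sum_{i,j}g_ig'_j(A_{ij}-\rho t_it_jP_{y_iy_j})\Big|\le p\lambda^{2/3}.\tag{8}$$

For (8) it suffices to consider the $4^p$ pairs of binary vectors. Each fails with probability at most $2e^{-cp\lambda^{1/3}}$ by Bernstein's inequality.

Convergent subsequences exist by compactness. Along one, $N/p\to\operatorname{err}(z)$, and (8) gives $W\to RPR^T$. The last two terms of (2) therefore converge, possibly to $+\infty$.

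After adding the convergent quantity $\alpha_0\|X\|_F^2/(2p\lambda)$, the first term becomes

$$\min_M\Big\{\|\Theta_W^{1/2}M\|_F^2+\frac{\alpha_0}{2p}\|X/\sqrt\lambda-CM\|_F^2\Big\}.$$

Its square root is a distance to a linear subspace. Deleting the noise from $X$ thus changes that square root by $O(\lambda^{-1/2})$. Without noise, projecting the rows of $M$ onto $\operatorname{conv}\{\mu_a\}$ increases neither summand. On this compact set the expression converges uniformly in $M$, so its minimum converges to

$$\mathcal A(z)=\min_M\Big\{\operatorname{tr}(M^T\Theta_{RPR^T}M)+\frac{\alpha_0}2\mathbb E\|\mu_y-M_z\|^2\Big\}.$$

Up to the added constant, this is the first term of $\bar\Phi(z)$. ∎

### A.2 Proof of Theorem 3

Say that a functional $G$ of population labelings *grows* if $G(z)-G(y)\ge c\operatorname{err}(z)$. Call it *tame* if $G(z)-G(y)\ge-K\operatorname{err}(z)$.

After relabeling, $\|\bar T(z)-T^*\|\lesssim\operatorname{err}(z)$. So a permutation-invariant functional is tame if it is bounded below and Lipschitz in $\bar T$ near $T^*$. This applies to $\mathcal A$, $-Q$ and $-\log\det(\Theta_W+J)$. It remains to find a growing term in each case.

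*Case 1.* Let $\mathcal K(z)=\min_M\mathbb E\|\mu_y-M_z\|^2$. For a minimizing $M$, let $\phi(l)$ index a mean nearest to $M_l$. If $\phi(z)\ne y$, then $\|\mu_y-M_z\|$ is at least half the least distance between means. This event has probability at least $\operatorname{err}(z)$ if $\phi$ is bijective, and at least $\min_ah_a^*$ otherwise. Thus $\mathcal K$ grows.

The same argument applies to the empirical distribution. A constant-factor $k$-means solution has cost $O_P(p)=o_P(p\lambda)$, so it is weakly consistent.

The difference $\mathcal A-\alpha_0\mathcal K/2$ is nonnegative. With $H=\operatorname{diag}h$, solving the two quadratic problems near $T^*$ gives

$$\mathcal A-\frac{\alpha_0}2\mathcal K=\operatorname{tr}\big(S^TH^{-1}\Theta_W(H+2\Theta_W/\alpha_0)^{-1}S\big).\tag{9}$$

There it is bounded and Lipschitz uniformly in $\alpha_0\ge1$. It is therefore tame with a constant independent of $\alpha_0$, and $\alpha_0\mathcal K/2$ dominates for large $\alpha_0$.

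*Case 2.* Nonnegative vectors $\bar C_1,\dots,\bar C_k$ in the unit ball of $\mathbb R^k$ satisfy

$$\sum_a(1-\|\bar C_a\|^2)+\sum_{a\ne b}\langle\bar C_a,\bar C_b\rangle\ge c\min_\sigma\sum_a\|\bar C_a-\mathbf e_{\sigma(a)}\|_1.\tag{10}$$

Indeed, the left side vanishes only at permutations of the standard basis. Near such a point it equals $2\sum_a\|\bar C_a-\mathbf e_{\sigma(a)}\|_1$ up to quadratic terms. Compactness gives (10).

Take $\bar C_a=\mathbb E[t\mathbf e_z\mid y=a]/\mathbb E[t\mid y=a]$. Then $Q(z)=\sum_{a,b}\mathcal E_{ab}\langle\bar C_a,\bar C_b\rangle$, so

$$Q(y)-Q(z)=\sum_a\mathcal E_{aa}(1-\|\bar C_a\|^2)-\sum_{a\ne b}\mathcal E_{ab}\langle\bar C_a,\bar C_b\rangle.\tag{11}$$

The rows of $\mathcal E$ sum to zero, so its diagonal is positive. By (10), $-Q$ grows.

*Case 3.* Now all signs in $\mathcal E$ are reversed, so $Q$ grows. We have $\operatorname{tr}\Theta_W=1-Q-\|W\mathbf 1\|^2$, and $\|W\mathbf 1\|^2\ge1/k$ with equality at $y$. Hence $-\operatorname{tr}\Theta_W$ grows. The arithmetic–geometric mean inequality gives

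$$\log\det(\Theta_W+J)\le(k-1)\log\frac{\operatorname{tr}\Theta_W}{k-1},$$

again with equality at $y$. So $-\log\det(\Theta_W+J)$ grows.

Finally, each finite difference $\bar\Phi(z)-\bar\Phi(y)$ is affine in $(\beta_0,\gamma_0)$, so $\Omega$ is convex. An interior point is a convex combination of a given pair satisfying (3), with positive coefficient, and another point of $\Omega$. It therefore satisfies (3). ∎

## B Errors of the Node Scores

In Appendices B and C the criterion is smooth with positive margins. We condition on the latent variables. We assume that all class sizes and class sums of the $t_i$ are within $p^{2/3}$ of their means. By Hoeffding's inequality, this fails with probability at most $Ke^{-cp^{1/3}}$.

Let $D_i\in\mathbb Z^k$ count the neighbors of $i$ in each true class. Put

$$V_{ib}=(\ell_b-\ell_{y_i})(D_i,x_i),\qquad V_i=\min_{b\ne y_i}V_{ib},\qquad q_i=q(y_i,t_i).$$

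A superscript $U$ means that neighbors in the node set $U$ are not counted. The pairs $(D_i^U,x_i)$, $i\in U$, are independent of each other and of the edges inside $U$.

**Lemma 2.** *Let $\lambda=O(\log p)$. Uniformly for $i\in U$ with $|U|$ and $|\zeta|$ bounded, $\Pr[V_i^U\le\zeta]\asymp q_i$. If the $F_a$ are distinct and $\zeta\to0$, this probability is $(1+o(1))q_i$.*

*Proof.* Fix $b\ne a=y_i$ and write $V=V_{ib}^U$. We drop the indices of $\psi,\theta,I,v$. All estimates are uniform in $t_i$ by compactness.

Expanding the Bernoulli factors shows that

$$\log\mathbb Ee^{-sV}=\lambda\psi(s)+O(\lambda p^{-1/3}+\lambda^2/p),$$

locally uniformly in $s$, together with two derivatives. Tilt the law by $e^{-\theta V}$. The summands of $V$ remain independent, $V$ has mean $o(1)$ and variance $\lambda v+o(1)$, and

$$\Pr[V\le\zeta]=(1+o(1))e^{-\lambda I}\,\tilde{\mathbb E}\big[e^{\theta V}1\{V\le\zeta\}\big].\tag{12}$$

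Split the Gaussian summand into $\lceil\lambda\rceil$ independent pieces of equal variance. The centered third absolute moments then sum to $O(\lambda)$, so the Berry–Esseen error is $O(\lambda^{-1/2})$. Every unit interval therefore has tilted probability $O(\lambda^{-1/2})$. For a large constant $K$, the interval $[\zeta-K,\zeta]$ has tilted probability at least $\lambda^{-1/2}$. Thus (12) is of order $\lambda^{-1/2}e^{-\lambda I}$.

Suppose $F_b\ne F_a$. The tilted characteristic function of $V/\sqrt\lambda$ converges to $e^{-vs^2/2}$ and is dominated by $e^{-\|F_b-F_a\|^2s^2/2}$. By Fourier inversion, the tilted density of $V$ is $(1+o(1))(2\pi\lambda v)^{-1/2}$ on bounded sets and $O(\lambda^{-1/2})$ everywhere. For $\zeta\to0$, (12) is then asymptotic to $e^{-\lambda I}/(\theta\sqrt{2\pi\lambda v})$.

It remains to take the union over $b$. A label $b$ omitted from $\mathcal B_a$ has $V_{ib}^U\ge c_bV_{ib'}^U$ for some $c_b>0$ and $b'\in\mathcal B_a$. Hence

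$$\bigcup_{b\in\mathcal B_a}\{V_{ib}^U\le\zeta\}\subseteq\{V_i^U\le\zeta\}\subseteq\bigcup_{b\in\mathcal B_a}\{V_{ib}^U\le K|\zeta|\}.$$

For distinct $b,b'\in\mathcal B_a$, the affine functions $\theta_{ab}V_{ib}^U$ and $\theta_{ab'}V_{ib'}^U$ of $(D_i^U,x_i)$ have different linear parts. The limiting Poisson–Gaussian cumulant function is strictly convex. Chernoff's bound at the midpoint of these two functions gives

$$\Pr[V_{ib}^U\le K,\ V_{ib'}^U\le K]\lesssim e^{-\lambda(I_{ab}+I_{ab'})/2-c\lambda}=o(q_i).$$

Bonferroni's inequalities finish the proof. ∎

**Lemma 3.** *Let $\lambda=O(\log p)$, $\zeta\to0$ and $N_\zeta=\#\{i:V_i\le\zeta\}$. For latent variables in an event of probability tending to one,*

$$\sum_iq_i\sim\nu_p,\qquad\mathbb EN_\zeta\asymp\nu_p,\qquad\operatorname{Var}N_\zeta\lesssim\nu_p+\rho\nu_p^2.$$

*If the $F_a$ are distinct, the $m$th factorial moment of $N_\zeta$ is $(1+o(1))\nu_p^m$ for each fixed $m$.*

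*Proof.* We have $\sup q\le e^{o(\lambda)}\nu_p/p=o(\nu_p)$. The unconditional variance of $\sum_iq_i$ is at most $\nu_p\sup q$, which proves the first claim.

Let $U'\subseteq U$ with $|U|$ bounded. Edges inside $U$ occur with probability $O(\rho)$ and shift scores by $O(1)$. Independence and Lemma 2 give

$$\Pr[V_i\le\zeta\ \text{for all }i\in U']=\prod_{i\in U'}\Pr[V_i^U\le\zeta]+O\Big(\rho\prod_{i\in U'}q_i\Big).$$

Taking $U=\{i,j\}$ bounds each covariance by $K\rho q_iq_j$. Summing over distinct tuples, and using $\sup q=o(\nu_p)$, gives the remaining claims. ∎

## C Proof of Theorem 1

Put $s_i=\lambda+d_i+\|\xi_i\|^2$, so that $\sum_is_i^2=O_P(p\lambda^2)$. Let $d_i(\mathcal S)$ count the neighbors of $i$ in a set $\mathcal S$. Call $i$ *$\eta$-atypical* if

$$\|D_i-\lambda t_i(P_{y_il}\tilde\pi_l)_l\|_1>\eta\lambda\quad\text{or}\quad\|\xi_i\|>\eta\sqrt\lambda.$$

The next lemma serves for both hard and soft assignments.

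**Lemma 4.** *Let $\hat z=y$ outside a random set $\mathcal S$ of size $o_P(p)$. Suppose that for some constants $\eta,K_1>0$, whp:*

*(H1) Every $i\in\mathcal S$ is $\eta$-atypical or has $d_i(\mathcal S)>\eta\lambda$.*

*(H2) For a common $\delta=O_P(p^{-1/3}+\lambda^{-3/2}+\sqrt{|\mathcal S|/p})$, every node satisfies*

$$\ell_{\hat z_i}(D_i,x_i)\le\min_b\ell_b(D_i,x_i)+\delta s_i+K_1d_i(\mathcal S).$$

*Then $\hat z$ obeys the error law.*

*Proof.* **Step 1: small sets are sparse.** Fix a small $\varepsilon>0$, depending on $\eta$. By Chernoff's bound, a given set of $m\le\varepsilon p$ nodes spans more than $\eta\lambda m/16$ edges with probability at most

$$\big(Km/(\eta p)\big)^{\eta\lambda m/16}\le(m/p)^{\eta\lambda m/32}.$$

There are at most $(ep/m)^m$ such sets, so whp none does. Then in every set $U$ with $|U|\le\varepsilon p$, at most a quarter of the nodes have more than $\eta\lambda/2$ neighbors in $U$.

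**Step 2: connected groups of exceptional nodes are small.** Call $i\in U$ *marked for $U$* if it is $\eta/2$-atypical with $D_i^U$ in place of $D_i$. For $|U|\le\varepsilon p$, Bernstein's inequality and the Gaussian tail bound show that this has probability at most $e^{-c\lambda}$.

Call $U$ *bad* if it is connected, $|U|\le\varepsilon p$, and at least a quarter of its nodes are marked for $U$. Summing over spanning trees and marked subsets, the expected number of bad sets of size $m$ is at most

$$\binom pm m^{m-2}(K\rho)^{m-1}2^me^{-c\lambda m/4}\le pe^{-c_1\lambda m}.\tag{13}$$

For $i$ in or adjacent to $\mathcal S$, let $U_i$ be its component in the graph induced on $\mathcal S\cup\{i\}$. By (H1), a node of $U_i\cap\mathcal S$ with at most $\eta\lambda/2$ neighbors in $U_i$ is marked for $U_i$. So $U_i$ is bad. This is immediate if $|U_i|=1$. Otherwise Step 1 gives at least $3|U_i|/4-1\ge|U_i|/4$ marked nodes.

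By (13), $|\mathcal S|=O_P(pe^{-c_1\lambda})$. Also, for a fixed integer $m_0>I_*/c_1$, only $o_P(\nu_p)$ nodes have $|U_i|\ge m_0$.

If $\lambda\ge K\log p$ with $K$ large, then $\mathcal S$ is empty whp and $\nu_p\to0$, as required. By passing to subsequences, we may now assume $\lambda=O(\log p)$. Then $\delta=O_P(\lambda^{-3/2})$.

**Step 3: comparison with the scores.** Discard three groups of nodes, each of size $o_P(\nu_p)$.

- Nodes with $|U_i|\ge m_0$.
- Nodes with $s_i>\lambda^{5/4}$. Each node has this property with probability at most $e^{-c\lambda^{5/4}}$.
- Nodes with $V_i\le1+K_1m_0$ and an $\eta$-atypical neighbor $j$. With $U=\{i,j\}$, this requires three independent events: $A_{ij}=1$, $V_i^U\le K$, and $j$ marked for $U$. By Lemmas 2 and 3, the expected count is $O(\lambda e^{-c\lambda}\nu_p)$.

Put $\zeta=\lambda^{-1/5}$. Whp every remaining node has $\delta s_i<\zeta$. If $d_i(\mathcal S)=0$, then (H2) shows that $i$ is correct when $V_i>\zeta$ and wrong when $V_i\le-\zeta$.

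If $d_i(\mathcal S)\ge1$, then $|U_i|<m_0$, so its neighbors in $\mathcal S$ are atypical by (H1). Since $i$ was not discarded, $V_i>1+K_1m_0$, and (H2) shows that it is correct.

As $|\mathcal S|=o_P(p)$, the identity is whp the optimal permutation. Therefore

$$N_{-\zeta}-o_P(\nu_p)\le N(\hat z)\le N_\zeta+o_P(\nu_p).\tag{14}$$

**Step 4: conclusion.** Apply Lemma 3 to (14). If $\nu_p\to0$, then $N=0$ whp. If $\nu_p$ stays bounded away from zero along a subsequence, the Paley–Zygmund inequality gives $\Pr[N_{-\zeta}\ge c\nu_p]\ge c$ there, so strong consistency fails. If $\nu_p\to\infty$, Chebyshev's inequality gives $N\asymp\nu_p$ whp.

When the $F_a$ are distinct, both $N_{\pm\zeta}$ have factorial moments $(1+o(1))\nu_p^m$. This gives the law of large numbers and the Poisson limit. ∎

*Proof of Theorem 1.* Align the stable labeling $\hat z$ with $y$, and let $\mathcal S$ be its error set. We have $\|T(y)-T^*\|=O_P(p^{-1/3})$. By Cauchy–Schwarz,

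$$\|T(\hat z)-T(y)\|\lesssim\frac1{p\lambda}\sum_{i\in\mathcal S}s_i=O_P\big(\sqrt{|\mathcal S|/p}\big).$$

Let $\hat D_i$ count neighbors according to $\hat z$, so that $\|\hat D_i-D_i\|_1\le2d_i(\mathcal S)$. With $g=\mathbf e_b-\mathbf e_{\hat z_i}$, moving $i$ to $b$ changes $p\lambda T$ by

$$\big(g\hat D_i^T+\hat D_ig^T,\ \lambda g,\ \sqrt\lambda\,gx_i^T\big).$$

This has norm $O(s_i)$, and $\max_is_i/(p\lambda)=O_P(p^{-1/2})$. Since $\nabla\Phi$ is Lipschitz near $T^*$, the move changes $p\lambda\Phi$ by

$$(\ell_b-\ell_{\hat z_i})(D_i,x_i)+O(\delta s_i+d_i(\mathcal S)),$$

with $\delta$ of the order required in (H2). By stability this change is at least $-1/\lambda\ge-\lambda^{-3/2}s_i$. This proves (H2).

For small $\eta$, positive margins imply that a node that is not $\eta$-atypical has $V_i\ge c\lambda$ and $s_i\lesssim\lambda$, with constants independent of $\eta$. If also $d_i(\mathcal S)\le\eta\lambda$, then (H2) forces $\hat z_i=y_i$. This proves (H1), and Lemma 4 applies. ∎

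## D Proof of Theorem 4

### D.1 Hard Assignments

In the symmetric model, $\Theta_{W^*}=(P_{\rm out}/k)(I_k-J)$. Hence $m_b=\kappa\mu_b$, $w_b=1/k$, and $r_{bl}=2k/P_{\rm out}$ for $b\ne l$. By (4) and (6), up to terms independent of $b$,

$$\ell_b(D,x)=-\alpha_0\kappa\big(LD_b+\sqrt\lambda\langle\mu_b,x\rangle\big).\tag{15}$$

The $F_b$ are distinct, and no label is omitted from $\mathcal B_a$. Dividing the scores by $\alpha_0\kappa$ does not change (5), and gives

$$\psi(\theta)=\frac tk\big[P_{\rm in}(e^{-\theta L}-1)+P_{\rm out}(e^{\theta L}-1)\big]-\frac{\Delta^2}2\theta(1-\theta).$$

The minimizer is $\theta=1/2$, which yields (7).

For large $\alpha_0$, the weight determined by (6) is positive. By Appendix A.2, its term is minimized at $y$. The term with fixed weight and the remainder (9) are tame uniformly in $\alpha_0$, while $\mathcal K$ grows. Thus (3) holds, and Theorem 2 applies. ∎

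### D.2 Soft Assignments

Permute the columns of $C$ to minimize $\operatorname{err}(C)=p^{-1}\sum_i\|C_i-\mathbf e_{y_i}\|_1$. Consider

$$H=\frac{C^TC}p,\qquad\hat\Theta=\frac{C^T\Theta C}{p\lambda},\qquad S=\frac{C^TX}{p\sqrt\lambda},\qquad\hat w=\frac{C^Td}{2|E|}.$$

These differ from their values at the truth by $O\big(\sum_is_i\|C_i-\mathbf e_{y_i}\|_1/(p\lambda)\big)$. Their distance from their population values is therefore at most $K\operatorname{err}(C)+o_P(1)$, because $\sum_i(s_i-K\lambda)_+=o_P(p\lambda)$. By Cauchy–Schwarz, it is also $O_P(p^{-1/3}+\sqrt{\operatorname{err}(C)})$.

**Weak consistency.** We bound the terms of $\mathcal L/(p\lambda^2)$ from below.

The first two terms sum to at least $\mathcal A(y)-K\operatorname{err}(C)-o_P(1)$, with $K$ independent of $\alpha_0\ge1$. For small $\operatorname{err}(C)$, use the identity (9) with the present $H,\hat\Theta,S$ and drop the nonnegative least-squares residual. For larger $\operatorname{err}(C)$, use nonnegativity and the uniform bound on $\mathcal A(y)$.

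Let $\bar C_a$ be the $t$-weighted mean of the rows in class $a$. By (8), the modularity equals $\sum_{a,b}\mathcal E_{ab}\langle\bar C_a,\bar C_b\rangle+o_P(1)$. Each coordinate of $C_i-\mathbf e_b$ has a fixed sign, so averaging causes no cancellation. By (10) and (11), the modularity is at most $Q(y)-c\operatorname{err}(C)+o_P(1)$.

The log-determinant is at most $K\log p$, and $\gamma$ is constant. A weakly consistent labeling has normalized loss $\mathcal A(y)-\beta_0Q(y)+o_P(1)$. Hence $(c\beta_0-K)\operatorname{err}(C)\le o_P(1)$. For large $\alpha_0$, (6) makes $c\beta_0>K$, so $\operatorname{err}(C)=o_P(1)$.

**The row gradient.** Stationarity in $X_C=\sqrt\lambda M$ gives

$$M=(H+2\hat\Theta/\alpha_0)^{-1}S=\kappa\mu+O(\delta).$$

Here $\mu$ has rows $\mu_a$, and we take $\delta\ge\lambda^{-3/2}$ of order $O_P(p^{-1/3}+\lambda^{-3/2}+\sqrt{\operatorname{err}(C)})$. With $Z=C^T\Theta C+J$, the vector $G_i=\lambda^{-1}\nabla_{C_i}\mathcal L$ is

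$$G_i=2MM^T(\Theta C)_i+\alpha_0(\lambda MM^TC_i-\sqrt\lambda Mx_i)-\frac{\beta_0p\lambda}{|E|}(BC)_i-\frac{2\gamma}\lambda Z^{-1}(\Theta C)_i.$$

We have $Z\succeq\hat\Theta+J\succeq cI_k$ and $\|Z^{-1/2}C^T\Theta^{1/2}\|_{\rm op}\le1$. So the last term is $O(\sqrt{d_i}/\lambda)=O(\lambda^{-3/2}s_i)$.

Put $\epsilon_i=\sum_jA_{ij}\|C_j-\mathbf e_{y_j}\|_1$. Then

$$(\Theta C)_i=d_iC_i-D_i+O(\epsilon_i),\qquad(BC)_i=D_i-d_i\hat w+O(\epsilon_i).$$

Using $\mu\mu^T=(\Delta^2/2)(I_k-J)$ and (6), we obtain

$$G_i=(I_k-J)\big(\tau_iC_i+\ell(D_i,x_i)\big)+O(\delta s_i+\epsilon_i),\qquad\tau_i=\kappa^2\Delta^2(d_i+\alpha_0\lambda/2),\tag{16}$$

where $\ell$ is the vector of scores (15). The KKT conditions state that $G_i+\omega_iC_i\ge0$, with equality on the support of $C_i$. The multiplier $\omega_i\ge0$ vanishes unless $\|C_i\|_2=1$.

Let $\mathcal S=\{i:C_i\ne\mathbf e_{y_i}\}$. Then $\epsilon_i\lesssim d_i(\mathcal S)$ and $\operatorname{err}(C)\lesssim|\mathcal S|/p$.

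**Verification of (H2).** If $C_i\ne0$ and $b=\hat z_i$, then $G_{ib}=-\omega_iC_{ib}\le-\omega_iC_{il}\le G_{il}$ for every $l$. Since $\tau_i>0$, (16) gives $\ell_b\le\ell_l+O(\delta s_i+\epsilon_i)$.

If $C_i=0$, then $G_i\ge0$. The entries of $(I_k-J)\ell$ sum to zero, so all scores agree up to the same error.

**Verification of (H1).** Suppose $y_i=a$, node $i$ is not $\eta$-atypical, and $\epsilon_i\le K\eta\lambda$. Then (16) reads

$$G_i/\lambda=(I_k-J)(\tau C_i-\tau'\mathbf e_a)+O(\eta)+o_P(1),$$

where

$$\tau=\kappa^2\Delta^2\Big(t_i+\frac{\alpha_0}2\Big),\qquad\tau'=\alpha_0\kappa\Big(\frac{t_iL(P_{\rm in}-P_{\rm out})}k+\frac{\Delta^2}2\Big).$$

For large $\alpha_0$, $\tau'-\tau\ge c$. Coordinate $a$ of the main term is at most $-(\tau'-\tau)(1-1/k)$. If $b$ indexes the largest other entry of $C_i$, coordinate $b$ is at least $(\tau'-\tau)/k$.

For small $\eta$, it follows that $G_{ia}<0<G_{ib}$. The KKT conditions force $\|C_i\|_2=1$ and $C_{ib}=0$, so $C_i=\mathbf e_a$. This proves (H1).

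It also shows that $|\mathcal S|=o_P(p)$, since there are $o_P(p)$ atypical nodes and $\sum_i\epsilon_i=o_P(p\lambda)$. Lemma 4 completes the proof. ∎

### D.3 The Lower Bound

Here $\nu_p$ is bounded away from zero, so $\lambda=O(\log p)$. We do not condition on the labels.

Reveal the first $p'=\lceil p/\lambda\rceil$ labels. Let $\tilde z$ be the relabeling of the estimator that agrees best with them. Whp each class has at least $p'/(2k)$ revealed nodes. If $N\le p'/(8k)$, this relabeling is then the optimal one. Since $\nu_p=o(p')$, it suffices to bound $\sum_{i>p'}1\{\tilde z_i\ne y_i\}$ from below.

Define probability vectors and their error masses by

$$\varpi_i(b)\propto\exp\big(LD_{ib}+\sqrt\lambda\langle\mu_b,x_i\rangle\big),\qquad g_i=1-\max_b\varpi_i(b).$$

Retain each error $i>p'$ independently with probability $g_i/(1-\varpi_i(\tilde z_i))\le1$. Let $\chi_i$ indicate a retained error. We compute the factorial moments of $\sum_i\chi_i$.

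Fix a set $U$ of $m$ unrevealed nodes. Let $\mathcal F$ be generated by $A$, $X$, all $t_i$, the labels outside $U$, and any randomness of the estimator. Both $\tilde z$ and the $\varpi_i^U$ are $\mathcal F$-measurable.

Except on an event whose probability decays faster than any power of $p$, the nodes of $U$ have degree at most $\sqrt p$, and the class sums of $t_j$ outside $U$ are $p/k+O(p^{2/3})$. The non-edges from $i\in U$ to $U^c$ then have likelihood $e^{-\lambda t_i+o(1)}$, whatever the label of $i$. If $U$ spans no edge, Bayes' formula gives

$$\Pr[y_i=b_i\text{ for all }i\in U\mid\mathcal F]=(1+o(1))\prod_{i\in U}\varpi_i^U(b_i).\tag{17}$$

If $U$ spans an edge, the two sides agree up to bounded factors, and so do $\varpi_i$ and $\varpi_i^U$. Thus $\mathbb E[\prod_U\chi_i\mid\mathcal F]$ equals $(1+o(1))\prod_Ug_i^U$ in the first case and is $O(\prod_Ug_i^U)$ in the second.

Given the latent variables, an edge inside $U$ has probability $O(\rho)$ and is independent of the $g_i^U$. Hence

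$$\mathbb E\prod_U\chi_i=(1+o(1))\,\mathbb E\prod_Ug_i^U+o(p^{-m}).$$

Apply (17) also to the $\mathcal F$-measurable guesses $\arg\max_b\varpi_i^U(b)$. By (15), almost surely they are wrong exactly when $V_i^U\le0$. Restricting to the event that $U$ spans no edge changes both expectations below by a factor $1+O(\rho)$, so

$$\mathbb E\prod_Ug_i^U=(1+o(1))\Pr[V_i^U\le0\text{ for all }i\in U]+o(p^{-m})=(1+o(1))(\nu_p/p)^m.$$

The last equality follows from Lemma 2 by averaging over the independent latent pairs.

These estimates are uniform in $U$. So $\sum_i\chi_i$ has $m$th factorial moment $(1+o(1))\nu_p^m$. It equals $(1+o_P(1))\nu_p$ when $\nu_p\to\infty$, and it converges in law to $\operatorname{Poisson}(\nu)$ when $\nu_p\to\nu$. Since it never exceeds the number of errors of $\tilde z$, part (c) follows. ∎
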